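\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf #1:}\ }{\hfill$\square$\par\medskip}
\newcommand{\Q}{{\cal Q}}
\newcommand{\LP}{{\cal Q}_1^{\rm LP}}
\newcommand{\cLP}{c_{\rm LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{On Input Selections with a Cardinality Bound in Every Mode of a Switched Structured System: The Additive LP Gap Is at Most Two under the Joint SSSI Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Only one mode of a switched system is active at a time, so the number of input channels it needs is the largest number of inputs used in a single mode. This paper studies the selection of minimum cost inputs, from a prescribed set, that make a switched structured system structurally controllable with at most $k_i$ inputs in mode $i$. We assume the joint source-SCC separated input (SSSI) constraint of Zhang, Xia, Liu and Sun, under which one bound on the total number of inputs is handled exactly by linear programming (LP). With one bound per mode, feasibility becomes NP-complete. We prove that the LP nevertheless remains almost exact: if it is feasible, then some selection uses at most $k_i+2$ inputs in every mode $i$, whatever the number of modes and the size of the bounds. Hence the minimum number of channels can be estimated within $2$ in polynomial time. Moreover, if the LP is feasible, then for every $\eps\in(0,1]$ some selection costs at most $1+\eps$ times the LP optimum and exceeds each bound by $O(1/\eps)$, and this order is best possible. These two existence results rest on Ky Fan's covering theorem. A deterministic polynomial-time algorithm attains the same cost with excess $O(\eps^{-1}\log m)$, where $m$ is the number of candidate inputs. The rounding method also shows that, for every partition of the edges of $K_{n,n}$ into sets $E_i$, some perfect matching has at least $\lfloor |E_i|/n\rfloor-2$ edges in each $E_i$, one fewer than conjectured by Aharoni et al. Whether $2$ can be replaced by $1$ is left open.
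\end{abstract}

\begin{keyword}
Structural controllability, input selection, switched system, LP-rounding, Ky Fan's theorem, fair representation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Deciding where to actuate a large network is a basic design question of structured systems theory \cite{Lin,LSB}. Its difficulty depends on the freedom of the designer. If inputs can be wired at will, or if every candidate input drives a single state, an optimal structurally controllable configuration is found by bipartite matching \cite{LSB,Olshevsky,PKA16}. If the inputs must be chosen from an arbitrary prescribed list, the problem contains set cover and is NP-hard \cite{PKA15}. An approximation algorithm for this case is given in \cite{MCB}.

For switched systems, structural controllability was characterized by Liu, Lin and Chen \cite{LLC}, and freely designed inputs were treated by Pequito and Pappas \cite{PP}. Prescribed inputs were taken up by Zhang, Xia, Liu and Sun \cite{ZXLS}. They required that no input act on two source strongly connected components (SCCs) of the union of the mode digraphs, and called this the joint source-SCC separated input (SSSI) constraint. Under it, they proved that the natural linear programming (LP) relaxation has an integral optimal solution, even when the total number of selected inputs is bounded.

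The total, however, is not the dimension of the control signal. Inputs of different modes are never used simultaneously and can be driven through the same channels, so the number of channels is the largest number of inputs selected in one mode. This calls for one cardinality bound per mode. Total unimodularity is then lost, and we shall see that even feasibility is NP-complete. The question of this paper is how much of the exactness of the LP survives.

General methods for matchings and matroid intersections with side constraints give only a weak answer. They are designed for a fixed number of constraints \cite{GRSZ}, or give up a fixed fraction of the fractional solution \cite{CVZ}, or lose a constant factor in the constraints or the objective \cite{MS,LOSZ}. We know of none whose error is bounded independently of both the number of constraints and their right-hand sides.

{\bf Main contributions:} Suppose that the joint SSSI constraint holds and that the LP with the bounds $k_1,\dots,k_p$ is feasible. We prove the following for any number $p$ of modes.
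\begin{itemize}
\item Structural controllability can be achieved with at most $k_i+2$ inputs in every mode $i$ (Theorem \ref{th-two}). So the LP determines the minimum number of channels up to an additive error of $2$.
\item For $0<\eps\le1$, it can be achieved at no more than $1+\eps$ times the LP cost with at most $k_i+80/\eps$ inputs in mode $i$ (Theorem \ref{th-eps}). With $k_i+O(\eps^{-1}\log m)$ inputs, where $m$ is the number of candidates, such a selection is found in deterministic polynomial time (Theorem \ref{th-alg}).
\item The constant $2$ cannot be replaced by $0$. An excess of order $1/\eps$ is necessary relative to the LP and, unless ${\rm P}={\rm NP}$, for every polynomial-time algorithm (Theorem \ref{th-lower}).
\end{itemize}
Theorems \ref{th-two} and \ref{th-eps} are existence statements. Their proofs give polynomial-time algorithms only for fixed $p$, and we do not know whether the best constant in Theorem \ref{th-two} is $1$ or $2$.

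The rounding result behind these theorems also bears on a question in combinatorics. Aharoni et al.\ \cite{Aharoni} conjectured that, for every partition $E_1,\dots,E_p$ of the edges of $K_{n,n}$, some matching has at least $\lfloor|E_i|/n\rfloor-1$ edges in each $E_i$, and proved this for three parts. The bounds known to us for more parts have an error that depends on $p$; see \cite{AlonFair}. We obtain $\lfloor|E_i|/n\rfloor-2$ for all $p$, and the analogous bound for every fractional matching of a bipartite multigraph (Corollary \ref{cor-fair}).

Several ingredients come from earlier work. Fair splitting of a coloured path by topological means is due to \cite{Aharoni} and to Alishahi and Meunier \cite{AM}, and Lemma \ref{lem-split} is a signed form of their theorem. Rounding one binary digit at a time is classical in discrepancy theory \cite{LSV}, and topological halving was iterated in \cite{SW,AM}. Lemma \ref{lem-algsplit} builds on the necklace splitting algorithm of Alon and Graur \cite{AG}, which bounds the total number of cuts, whereas we need a bound for each colour. The new steps are the reduction of the whole LP solution to a single coloured path at every binary digit, at a one-time price of less than one input per mode, the colour-wise splitting algorithm, and the control of the cost.

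Section \ref{sec-prob} states the problems and Section \ref{sec-pre} collects the results that we quote. Section \ref{sec-lp} gives the LP and its network form. The rounding theorems are stated and proved in Section \ref{sec-main}, and the lower bounds in Section \ref{sec-lower}. Section \ref{sec-ex} contains examples and Section \ref{sec-con} concludes.

We write $[q]=\{1,\dots,q\}$, and $f(V)=\sum_{a\in V}f_a$ for a vector $f$ and an index set $V$. Floors, ceilings and inequalities of vectors are taken entry by entry. Logarithms are to base $2$.

\section{Problem formulations}\label{sec-prob}

Consider the switched system
\[
\dot x(t)=\tilde A_{\sigma(t)}x(t)+\tilde B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in[p].
\]
It is controllable if any state can be steered to any other in finite time by a suitable choice of $\sigma(\cdot)$ and $u(\cdot)$. Only the patterns $A_i\in\{0,*\}^{n\times n}$ and $B_i\in\{0,*\}^{n\times m_i}$ of the matrices are known, and all entries $*$ are independent parameters. The system is \emph{structurally controllable} if it is controllable for some values of these parameters.

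The columns of $B_i$ form the set $U_i$ of candidate inputs of mode $i$. Let $U$ be the disjoint union of $U_1,\dots,U_p$, and let $m=|U|$. Each $u\in U$ has a rational cost $c_u\ge0$. A selection $S\subseteq U$ is called \emph{controlling} if the system that keeps only the columns in $S$ is structurally controllable. We assume throughout that $U$ is controlling. Given integers $k_1,\dots,k_p\ge0$, we study the following problem.

\medskip
Problem $\Q_1$: minimum cost input selection with mode-wise cardinality bounds
\[
\min_{S\subseteq U}\ c(S)\quad{\rm s.t.}\quad S\text{ is controlling},\quad |S\cap U_i|\le k_i\ \ (i\in[p]).
\]

After padding with zero columns, a selection $S$ can be operated by a control signal of dimension $\max_i|S\cap U_i|$. The second problem asks for the least such dimension.

\medskip
Problem $\Q_2$: minimum number of input channels
\[
\kappa^\star=\min\Big\{\max_{i\in[p]}|S\cap U_i| : S\text{ is controlling}\Big\}.
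\]

Problem ${\cal P}_5$ of \cite{ZXLS} is obtained from $\Q_1$ by replacing the $p$ bounds with the single bound $|S|\le k$.

\section{Preliminaries}\label{sec-pre}

The \emph{union digraph} has the vertex set $X=\{x_1,\dots,x_n\}$, and an edge from $x_a$ to $x_b$ whenever entry $(b,a)$ of some $A_i$ is $*$. A \emph{source-SCC} is an SCC of this digraph that no edge enters from outside. Let there be $r$ source-SCCs. For $l\in[r]$, let $C_l\subseteq U$ consist of the inputs whose column has a $*$ in a row belonging to the $l$th source-SCC.

Let $\hat X$ be the set of the $pn$ columns of $[A_1,\dots,A_p]$. Let $E$ be the set of pairs $(w,v)\in(\hat X\cup U)\times X$ such that column $w$ has a $*$ in row $v$. We regard $E$ as the edge set of a bipartite graph.

\begin{lemma}[\cite{LLC}; see also \cite{ZXLS}]\label{lem-sc}
A selection $S$ is controlling if and only if i) $S\cap C_l\ne\emptyset$ for every $l\in[r]$, and ii) some matching in $E$ covers $X$ and uses only columns from $\hat X\cup S$.
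\end{lemma}

\begin{definition}[Joint SSSI constraint \cite{ZXLS}]
The system satisfies the joint SSSI constraint if $C_1,\dots,C_r$ are pairwise disjoint.
\end{definition}

A \emph{network} is a digraph without loops, possibly with parallel arcs, in which each arc has an integer lower bound and an integer or infinite upper bound. A \emph{circulation} is a real vector on the arcs with inflow equal to outflow at every node. It is \emph{feasible} if it obeys the bounds. Cycles, trails and forests in a network always refer to the underlying undirected multigraph.

The circulations between two integer vectors form a polytope with integral vertices \cite{Schrijver}. Minimizing a cost over those between $\lfloor2^Nf\rfloor$ and $\lceil2^Nf\rceil$ gives the following fact.

\begin{lemma}\label{lem-dyadic}
Let $f$ be a feasible circulation, $c$ a cost vector and $N\ge0$ an integer. There is a feasible circulation $f^N$ such that $2^Nf^N$ is integral, $\lfloor2^Nf\rfloor\le2^Nf^N\le\lceil2^Nf\rceil$, and $c^\top f^N\le c^\top f$. For rational data it can be found in time polynomial in $N$ and the input size.
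\end{lemma}

The only topological result we need is the following. Here $\mathbb S^{e-1}$ is the unit sphere of $\mathbb R^e$, with $e\ge1$.

\begin{lemma}[Ky Fan \cite{Fan}]\label{lem-fan}
Let $F_1,\dots,F_q$ be closed subsets of $\mathbb S^{e-1}$ with $F_a\cap(-F_a)=\emptyset$ for all $a$ and $\bigcup_a\big(F_a\cup(-F_a)\big)=\mathbb S^{e-1}$. Then there are indices $a_1<\dots<a_e$ such that $\bigcap_{l=1}^e(-1)^lF_{a_l}\ne\emptyset$.
\end{lemma}

\section{LP and network formulations of $\Q_1$}\label{sec-lp}

We use the relaxation of \cite{ZXLS} with one cardinality constraint per mode, and denote it by $\LP$:
\begin{align}
\min_{y,t}\quad&\sum\nolimits_{u\in U}c_ut_u\notag\\
{\rm s.t.}\quad&\sum\nolimits_{w:(w,v)\in E}y_{wv}=1&&(v\in X),\label{c1}\\
&\sum\nolimits_{v:(w,v)\in E}y_{wv}\le1&&(w\in\hat X),\label{c2}\\
&\sum\nolimits_{v:(u,v)\in E}y_{uv}\le t_u&&(u\in U),\label{c3}\\
&t(C_l)\ge1&&(l\in[r]),\label{c4}\\
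&0\le y\le1,\quad 0\le t\le1,\label{c5}\\
&t(U_i)\le k_i&&(i\in[p]).\label{c6}
\end{align}
By Lemma \ref{lem-sc}, $S$ is controlling exactly when its indicator vector is the $t$-part of an integral solution of (\ref{c1})--(\ref{c5}). So if $\Q_1$ is feasible, then $\LP$ is feasible, and its optimum $\cLP$ is at most that of $\Q_1$.

The property of (\ref{c1})--(\ref{c5}) that we exploit is that any $t_u$ can be raised towards $1$ without changing the other variables. The next definition expresses this in network terms.

\begin{definition}[Hub network]
A hub network is a network with a distinguished node $o$ and a set of marked arcs, such that for every marked arc $(v,w)$ we have $v,w\ne o$, and there are arcs $(o,v)$ and $(w,o)$ with infinite upper bound. Arcs not incident with $o$ are called inner.
\end{definition}

Suppose that the joint SSSI constraint holds, and put $C_0=U\setminus(C_1\cup\dots\cup C_r)$. Define a network ${\cal N}$ on the nodes $\{o,s_0,\dots,s_r\}\cup U\cup\hat X\cup X$ by the first two columns of the following table.
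\[
\begin{array}{lll}
\text{arc}&\text{bounds}&\text{flow}\\ \hline
(o,s_0)&[0,\infty)&t(C_0)\\
(o,s_l),\ l\in[r]&[1,\infty)&t(C_l)\\
(s_l,u),\ u\in C_l,\ 0\le l\le r\qquad&[0,1]&t_u\\
(u,o),\ u\in U&[0,\infty)\qquad&t_u-\sum_vy_{uv}\\
(o,w),\ w\in\hat X&[0,1]&\sum_vy_{wv}\\
(w,v)\in E&[0,1]&y_{wv}\\
(v,o),\ v\in X&[1,1]&\sum_wy_{wv}
\end{array}
\]
Since $C_0,\dots,C_r$ partition $U$, each input $u$ has exactly one arc $(s_l,u)$. We mark this arc, give it the cost $c_u$, and identify it with $u$. All other arcs have cost zero.

\begin{proposition}\label{prop-net}
Under the joint SSSI constraint, ${\cal N}$ is a hub network, and the last column of the table is a bijection between the solutions of (\ref{c1})--(\ref{c5}) and the feasible circulations of ${\cal N}$. If $h$ is an integral feasible circulation, then $\{u\in U:h_u=1\}$ is controlling.
\end{proposition}

\begin{proofof}{Proof}
The arcs $(o,s_l)$ and $(u,o)$ have infinite upper bounds, so ${\cal N}$ is a hub network. Given the flows $t$ and $y$ on the inner arcs, conservation at the nodes other than $o$ is equivalent to the remaining entries of the last column. Conservation at $o$ then follows. The bounds are precisely (\ref{c1})--(\ref{c5}). The last claim follows from Lemma \ref{lem-sc}.
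\end{proofof}

\section{Solutions via LP-rounding under the joint SSSI constraint}\label{sec-main}

\subsection{Additive guarantees}

We state the main results here and prove them in Section \ref{sec-analysis}. Let $\bar c_i$ be the largest cost of an input in $U_i$, with $\bar c_i=0$ if $U_i=\emptyset$.

\begin{theorem}\label{th-two}
Suppose that the joint SSSI constraint holds and $\LP$ is feasible. Then there is a controlling selection $S$ with
\[
|S\cap U_i|\le k_i+2\quad(i\in[p]),\qquad c(S)\le\cLP+2\sum\nolimits_{i=1}^p\bar c_i .
\]
\end{theorem}

Let $\kappa_{\rm LP}$ be the least integer $k$ for which $\LP$ is feasible with $k_1=\dots=k_p=k$. It is found by solving at most $m$ LPs. Theorem \ref{th-two} immediately gives the following estimate for $\Q_2$.

\begin{corollary}\label{cor-dim}
Under the joint SSSI constraint, $\kappa_{\rm LP}\le\kappa^\star\le\kappa_{\rm LP}+2$.
\end{corollary}

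The additive cost term in Theorem \ref{th-two} may be large if a few inputs are very expensive. The next theorem replaces it by a relative error, while the excess over the bounds stays independent of the instance.

\begin{theorem}\label{th-eps}
Suppose that the joint SSSI constraint holds and $\LP$ is feasible. For every $\eps\in(0,1]$ there is a controlling selection $S$ with
\[
|S\cap U_i|\le k_i+80/\eps\quad(i\in[p]),\qquad c(S)\le(1+\eps)\cLP .
\]
\end{theorem}

For the algorithmic version, put $\beta_m=8(\lfloor5\log m\rfloor+1)$.

\begin{theorem}\label{th-alg}
Suppose that the joint SSSI constraint holds and $\LP$ is feasible. Given the instance and a rational $\eps\in(0,1]$, one can find in deterministic polynomial time a controlling selection $S$ with
\[
|S\cap U_i|\le k_i+40(1+\beta_m)/\eps\quad(i\in[p]),\qquad c(S)\le(1+\eps)\cLP .
\]
\end{theorem}

\begin{remark}
In all these statements it suffices that the distinct inclusion-minimal sets among $C_1,\dots,C_r$ be disjoint, since the other constraints in (\ref{c4}) are redundant and can be omitted. This covers every system in which any two of the sets $C_l$ are nested or disjoint.
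\end{remark}

\subsection{Analysis}\label{sec-analysis}

We round a circulation one binary digit at a time. The arcs whose last digit is $1$ will form a closed trail, and pushing flow around it in either direction clears that digit. This may overload some modes. We therefore reverse the direction of the push at a few inputs, and restore conservation by rounding those inputs up. The following notion describes where the reversals should be.

\begin{definition}[Splitting]
Let each position $a\in[q]$ have a colour $\chi(a)\in[p]$ and a sign $\eta_a\in\{-1,1\}$. A $\beta$-splitting is a pair $(D,z)$, with $D\subseteq[q]$ and $z\in[-1,1]^q$, such that
\begin{itemize}
\item[\rm(S1)] $\sum_{a:\chi(a)=i}\eta_az_a=0$ for every colour $i$;
\item[\rm(S2)] $z_a\in\{-1,1\}$ for $a\notin D$, and $z_a=z_{a+1}$ whenever $a,a+1\in[q]\setminus D$;
\item[\rm(S3)] $D$ contains at most $\beta$ positions of each colour.
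\end{itemize}
\end{definition}

If $(D,z)$ is a $\beta$-splitting, so is $(D,-z)$. For alternating signs, the next lemma is essentially the theorem of \cite{AM}. We need arbitrary signs and give a short proof.

\begin{lemma}\label{lem-split}
A $1$-splitting always exists.
\end{lemma}

\begin{proofof}{Proof}
Let $d$ be the number of colours that occur. If $d=q$, take $D=[q]$ and $z=0$. Otherwise the solutions of (S1) form a linear space $L$ of dimension $e=q-d\ge1$.

Fix $\tau\in(0,1)$ and put $b_a=1+\tau2^{-a}$. A sum $\sum_{a\in T}\pm b_a$ over a nonempty set $T$ is never zero, because it is an integer plus a number of absolute value strictly between $0$ and $1$. The set
\[
K=\{z\in L:|z_a|\le b_a\text{ for all }a\}
\]
is a centrally symmetric convex body in $L$. Radial projection identifies its boundary $\partial K$ with $\mathbb S^{e-1}$ and respects antipodes. The closed sets $F_a=\{z\in\partial K:z_a=(-1)^ab_a\}$ satisfy the hypotheses of Lemma \ref{lem-fan}. So there are $a_1<\dots<a_e$ and $z\in K$ with
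\begin{equation}\label{eq-alt}
z_{a_l}=(-1)^{l+a_l}\,b_{a_l}\qquad(l\in[e]).
\end{equation}

Let $D$ consist of the other $d$ positions. Every occurring colour has a position in $D$, since otherwise its equation in (S1) would be a vanishing signed sum of the $b_a$. Hence it has exactly one. If $a,a+1\notin D$, then $a=a_l$ and $a+1=a_{l+1}$ for some $l$, so $z_a$ and $z_{a+1}$ have the same sign by (\ref{eq-alt}). Finally, let $\tau\to0$ along a sequence on which $D$ is constant and $z$ converges. The limit is a $1$-splitting.
\end{proofof}

\begin{lemma}\label{lem-algsplit}
For $q\le m$, a $\beta_m$-splitting can be found in deterministic polynomial time.
\end{lemma}

\begin{proofof}{Proof}
Given $D$, call the maximal intervals of $[q]\setminus D$ \emph{segments}. We maintain a pair $(D,z)$ such that $z\in[-1,1]^q$ satisfies (S1) and is constant on every segment. Initially $D=\emptyset$ and $z=0$. A segment is \emph{live} if its value is not $\pm1$. Let $\Phi$ be the sum of the squared lengths of the live segments. For an interval $I$, let $v(I)\in\mathbb Z^p$ have the $i$th entry $\sum_{a\in I:\chi(a)=i}\eta_a$.

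While $\Phi>0$, perform the following round. Order the live segments as $I_1,\dots,I_s$, with lengths $\ell_1\ge\dots\ge\ell_s$, and give each colour eight tokens. For $j=1,\dots,s$ in turn, divide $I_j$ into its first $\lceil\ell_j/2\rceil$ and its last $\lfloor\ell_j/2\rfloor$ positions. Scan the two halves one after the other, each from the middle of $I_j$ outwards. At the first position whose colour still has a token, if there is one, spend a token, put the position into $D$, and stop scanning that half.

What remains of $I_j$ consists of at most two \emph{outer} segments, each of length at most $\ell_j/2$, and a possibly empty \emph{middle} segment $M_j$, made of the positions that were passed over. When $I_j$ has been treated, at most $2j$ tokens have been spent, so at most $j/4$ colours have none left. Only these colours occur in $M_1,\dots,M_j$. Therefore
\begin{equation}\label{eq-rank}
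\dim{\rm span}\{v(M_1),\dots,v(M_j)\}\le j/4\qquad(j\in[s]).
\end{equation}

To finish the round, treat the values of the outer and middle segments as variables in $[-1,1]$, keep all other entries of $z$ fixed, and impose (S1). This defines a polytope that contains the current values. Move to one of its vertices. At a vertex, the vectors $v(I)$ of the live segments are linearly independent.

Let $M_{j_1},M_{j_2},\dots$, with $j_1<j_2<\cdots$, be the middle segments that are still live. By (\ref{eq-rank}), $j_h\ge4h$ for every $h$. Thus
\[
|M_{j_h}|^2\le\ell_{4h}^2\le\tfrac14\big(\ell_{4h-3}^2+\ell_{4h-2}^2+\ell_{4h-1}^2+\ell_{4h}^2\big).
\]
So the live middle segments contribute at most $\Phi/4$ to the new value of $\Phi$. The outer segments contribute at most $\sum_j2(\ell_j/2)^2=\Phi/2$. Each round therefore multiplies $\Phi$ by at most $3/4$.

Initially $\Phi\le m^2$, and $(3/4)^5<1/4$. Hence no segment is live after at most $\lfloor5\log m\rfloor+1$ rounds, and then (S2) holds. Each round adds at most eight positions of each colour to $D$, which gives (S3). Each round multiplies a common denominator of the entries of $z$ by a subdeterminant of an integer matrix with entries of absolute value at most $m$. All numbers thus have polynomial size.
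\end{proofof}

The following proposition is the core of the paper.

\begin{proposition}\label{prop-round}
Consider a hub network with $m\ge1$ marked arcs, and a cost vector $c\ge0$ that is zero on the unmarked arcs. Let $V_1,\dots,V_p$ be disjoint sets of marked arcs, and let $\gamma_i$ be the largest cost in $V_i$, with $\gamma_i=0$ if $V_i=\emptyset$. Let $g$ be a feasible circulation, and let $\beta=1$. Then there is an integral feasible circulation $h$ such that
\begin{itemize}
\item[\rm i)] $\lfloor g_a\rfloor\le h_a\le\lceil g_a\rceil$ for every inner arc $a$;
\item[\rm ii)] $h(V_i)<g(V_i)+1+2\beta$ for every $i\in[p]$;
\item[\rm iii)] $c^\top h\le c^\top g+(1+\beta)\sum_i\gamma_i$.
\end{itemize}
With $\beta=\beta_m$ and rational data, such an $h$ can be found in deterministic polynomial time.
\end{proposition}

\begin{proofof}{Proof}
{\bf Step 1: breaking all cycles with at most one arc from each $V_i$.} Consider the polytope of circulations $f$ with $\lfloor g\rfloor\le f\le\lceil g\rceil$ and $f(V_i)=g(V_i)$ for all $i$. It contains $g$, and its points are feasible because the finite bounds are integers. Let $f$ be a vertex of minimum cost, and let $F$ be the set of arcs on which $f$ is not an integer. Let $Z$ be the linear space of circulations supported on $F$, and let $d=\dim Z$.

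Let $W$ be an $F\times d$ matrix whose columns form a basis of $Z$. Let $\Pi$ be the $p\times F$ matrix whose $i$th row is the indicator vector of $V_i\cap F$. If a nonzero $\zeta\in Z$ had $\Pi\zeta=0$, then $f$ could be moved along both $\zeta$ and $-\zeta$ within the polytope. So $\Pi W$ has rank $d$. Apply the Cauchy--Binet formula to a nonzero $d\times d$ minor of $\Pi W$. It yields a set $R\subseteq F$ of size $d$ that indexes both linearly independent columns of $\Pi$ and linearly independent rows of $W$. If $d=0$, take $R=\emptyset$.

The first property says that $R\subseteq\bigcup_iV_i$ and $|R\cap V_i|\le1$ for all $i$. The second says that no nonzero vector of $Z$ vanishes on $R$. Every cycle supports a nonzero circulation, so $F\setminus R$ is a forest.

For each $a=(v,w)\in R$, send $\lceil f_a\rceil-f_a$ additional units along $(o,v)$, $a$ and $(w,o)$, using the arcs with infinite upper bound. The result $f'$ is a feasible circulation, and its non-integral inner arcs form a forest. Let $\mu>0$ be the least value of $f_a-\lfloor f_a\rfloor$ over $a\in R$, with $\mu=1$ if $R=\emptyset$. Then
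\[
f'(V_i)\le g(V_i)+1-\mu,\qquad c^\top f'\le c^\top g+\sum\nolimits_i\gamma_i .
\]

{\bf Step 2: passing to binary fractions.} Choose the least $N$ with $m2^{-N}<\mu$, and apply Lemma \ref{lem-dyadic} to $f'$. The resulting circulation $f^N$ agrees with $f'$ wherever $f'$ is an integer, and
\begin{equation}\label{eq-start}
f^N(V_i)<g(V_i)+1,\qquad c^\top f^N\le c^\top g+\sum\nolimits_i\gamma_i .
\end{equation}
The following statement holds for $j=N$.
\begin{itemize}
\item[(I$_j$)] $f^j$ is a feasible circulation, $2^jf^j$ is integral, $\lfloor g_a\rfloor\le f^j_a\le\lceil g_a\rceil$ on every inner arc, and the inner arcs on which $f^j$ is not an integer form a forest.
\end{itemize}

{\bf Step 3: clearing one digit.} Suppose that (I$_j$) holds for some $j\ge1$, and put $\delta=2^{-j}$. We construct $f^{j-1}$ satisfying (I$_{j-1}$) and
\begin{equation}\label{eq-step}
f^{j-1}(V_i)\le f^j(V_i)+2\beta\delta,\qquad c^\top f^{j-1}\le c^\top f^j+\beta\delta\sum\nolimits_i\gamma_i .
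\end{equation}
Call an arc $a$ \emph{odd} if $f^j_a/\delta$ is odd. If no arc is odd, take $f^{j-1}=f^j$. By conservation, every node is incident with an even number of odd arcs, so every connected component of the graph formed by these arcs contains a cycle. Odd arcs are non-integral, so by (I$_j$) every such cycle passes through $o$. There is therefore only one component, and it has a closed Euler trail that starts and ends at $o$. Put $\eta_a=1$ if the trail traverses $a$ forwards, and $\eta_a=-1$ otherwise.

List the odd arcs of $\bigcup_iV_i$ in the order of the trail, and give those in $V_i$ the colour $i$. Take a $\beta$-splitting $(D,z)$ of this list from Lemma \ref{lem-split} or Lemma \ref{lem-algsplit}. Deleting the arcs of $D$ breaks the trail, read from its start to its end, into subtrails. By (S2), all listed arcs of one subtrail have the same value $z_a=\pm1$. Let $\sigma_a$ be this value for every arc $a$ of the subtrail, and let $\sigma_a=1$ on subtrails with no listed arc. Replacing $(z,\sigma)$ by $(-z,-\sigma)$ if necessary, we may assume that
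\begin{equation}\label{eq-sign}
\sum_{a\text{ odd},\ a\notin D}c_a\eta_a\sigma_a\le0 .
\end{equation}
Add $\delta\eta_a\sigma_a$ to the flow on each odd arc $a\notin D$, and add $\delta$ to the flow on each arc of $D$. Every odd arc has moved to an adjacent multiple of $2\delta$. Since all integers are multiples of $2\delta$, the bounds of the network and the bounds in (I$_j$) still hold.

It remains to restore conservation. Consider one passage of the trail through a node $v\ne o$, arriving by the arc $a$ and departing by the arc $a'$. Each of these two arcs has changed the net inflow of $v$ by $\pm\delta$. If neither lies in $D$, the two changes are $\delta\sigma_a$ and $-\delta\sigma_{a'}$, and they cancel. So if they do not cancel, one of the two arcs lies in $D$, and there are two cases.
\begin{itemize}
\item Both changes are $+\delta$. The flow on the arc of $D$ was increased, so $v$ is its head. This arc is marked, so there is an arc $(v,o)$ with infinite upper bound. Add $2\delta$ to its flow.
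\item Both changes are $-\delta$. Then $v$ is the tail of the arc of $D$, so there is an arc $(o,v)$ with infinite upper bound. Add $2\delta$ to its flow.
\end{itemize}
Do this for every passage, and call the result $f^{j-1}$. Conservation holds at all nodes other than $o$, and hence also at $o$. The repairs violate no bound and affect no inner arc. No integral inner arc has been changed. Thus (I$_{j-1}$) holds.

By (S1) and (S3),
\[
f^{j-1}(V_i)-f^j(V_i)=\delta\Big(\sum_{a\in V_i\setminus D,\ a\text{ odd}}\eta_az_a+|D\cap V_i|\Big)=\delta\sum_{a\in D\cap V_i}(1-\eta_az_a)\le2\beta\delta .
\]
By (\ref{eq-sign}), the cost has increased by at most $\delta\,c(D)\le\beta\delta\sum_i\gamma_i$. This proves (\ref{eq-step}).

{\bf Step 4: conclusion.} Put $h=f^0$. By (I$_0$), it is an integral feasible circulation satisfying i). Since $\sum_{j=1}^N2^{-j}<1$, inequalities (\ref{eq-start}) and (\ref{eq-step}) give ii) and iii).

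For rational data, the vertex $f$ has polynomial encoding length, so $N$ is polynomially bounded. The set $R$ is a common base of two linear matroids and is found by matroid intersection \cite{Schrijver}. With Lemma \ref{lem-algsplit}, all other steps take polynomial time as well.
\end{proofof}

\begin{proofof}{Proof of Theorem \ref{th-two}}
Let $g$ be the circulation of ${\cal N}$ that corresponds to an optimal solution of $\LP$. Apply Proposition \ref{prop-round} with $V_i=U_i$ and $\beta=1$, and let $S=\{u:h_u=1\}$. This selection is controlling by Proposition \ref{prop-net}. The integer $|S\cap U_i|$ is smaller than $k_i+3$ by ii), and the cost bound is iii).
\end{proofof}

To obtain a relative cost error, we apply Proposition \ref{prop-round} once per binary digit. Each time we leave the most expensive inputs of each mode out of the sets $V_i$, so that they are never used to break a cycle or to reverse a direction.

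\begin{proofof}{Proof of Theorems \ref{th-eps} and \ref{th-alg}}
Take $\beta=1$ for Theorem \ref{th-eps} and $\beta=\beta_m$ for Theorem \ref{th-alg}. Put
\[
N=\lceil\log m\rceil,\qquad \Lambda=\lceil4(1+\beta)/\eps\rceil,\qquad L_j=\Lambda j(j+1).
\]
Apply Lemma \ref{lem-dyadic} to the circulation of an optimal solution of $\LP$. This gives a feasible circulation $f^N$ of ${\cal N}$ with $2^Nf^N$ integral, $c^\top f^N\le\cLP$ and $f^N(U_i)\le k_i+1$.

Suppose that $1\le j\le N$ and that $f^j$ is feasible with $2^jf^j$ integral. Multiplying all bounds of ${\cal N}$ by $2^{j-1}$ gives a hub network in which $g=2^{j-1}f^j$ is feasible and half-integral. Let $O_i$ be the set of $u\in U_i$ for which $g_u$ is not an integer. Let $H_i$ consist of the $\min\{L_j,|O_i|\}$ most expensive elements of $O_i$, and let $V_i=O_i\setminus H_i$. Apply Proposition \ref{prop-round} to obtain $h$, and put $f^{j-1}=2^{1-j}h$. This circulation is feasible in ${\cal N}$, and $2^{j-1}f^{j-1}$ is integral.

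If $V_i\ne\emptyset$, then $H_i$ has $L_j$ elements $u$, each with $c_u\ge\gamma_i$ and $g_u\ge1/2$. Hence $\gamma_i\le(2/L_j)\sum_{u\in U_i}c_ug_u$ for all $i$. By iii),
\[
c^\top f^{j-1}\le\Big(1+\frac{2(1+\beta)}{L_j}\Big)c^\top f^j\le\Big(1+\frac{\eps}{2j(j+1)}\Big)c^\top f^j .
\]
By i), we have $h_u=g_u$ on $U_i\setminus O_i$ and $h_u\le g_u+1/2$ on $H_i$. Together with ii), this gives
\[
f^{j-1}(U_i)\le f^j(U_i)+2^{1-j}\big(L_j/2+1+2\beta\big).
\]

The final circulation $f^0$ is integral and defines a controlling selection $S$. Since $\sum_{j\ge1}1/(j(j+1))=1$, its cost is at most $\exp(\eps/2)\,\cLP\le(1+\eps)\cLP$. Since $\sum_{j\ge1}j(j+1)2^{-j}=8$,
\[
|S\cap U_i|-k_i\le1+8\Lambda+2(1+2\beta)\le\frac{32(1+\beta)}{\eps}+4\beta+11\le\frac{40(1+\beta)}{\eps},
\]
where the last step uses $\beta\ge1$ and $\eps\le1$. For $\beta=\beta_m$, each of the $N$ applications of Proposition \ref{prop-round} takes polynomial time.
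\end{proofof}

\begin{remark}
In the proof of Lemma \ref{lem-split}, the set $D$ determines the signs outside $D$ through (\ref{eq-alt}), and there are at most $m^p$ candidates for $D$. Trying them all finds the selections of Theorems \ref{th-two} and \ref{th-eps} in time $m^p$ times a polynomial. For unbounded $p$, the closely related problem of finding a fair independent set in a coloured cycle is PPA-complete \cite{Haviv}. This suggests that Lemma \ref{lem-split} itself has no polynomial-time version.
\end{remark}

\subsection{Generalization to coloured bipartite matchings}

Proposition \ref{prop-round} applies to every hub network. By complementation it also handles packing problems with a lower bound for each colour.

\begin{corollary}\label{cor-fair}
Let $G$ be a bipartite multigraph whose edge set is partitioned into $E_1,\dots,E_p$. Let $\xi\ge0$ be a vector on the edges with sum at most $1$ at every vertex. Then $G$ has a matching $M$ with
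\[
|M\cap E_i|\ge\lfloor\xi(E_i)\rfloor-2\qquad(i\in[p]).
\]
In particular, for $G=K_{n,n}$ there is a perfect matching with $|M\cap E_i|\ge\lfloor|E_i|/n\rfloor-2$ for all $i$.
\end{corollary}

\begin{proofof}{Proof}
Let $P,Q$ be the sides of $G$. Direct every edge from $P$ to $Q$, give it the bounds $[0,1]$, and mark it. Add a node $o$, an arc $(o,v)$ for each $v\in P$, and an arc $(v,o)$ for each $v\in Q$, all with the bounds $[\deg(v)-1,\infty)$. This is a hub network, and $g_e=1-\xi_e$ extends to a feasible circulation. Apply Proposition \ref{prop-round} with $V_i=E_i$, $c=0$ and $\beta=1$, and let $M$ be the set of edges $e$ with $h_e=0$. The lower bounds make $M$ a matching, and ii) gives $|M\cap E_i|>\xi(E_i)-3$. For $K_{n,n}$, take $\xi_e=1/n$ and extend $M$ to a perfect matching.
\end{proofof}

\section{Lower bounds}\label{sec-lower}

This section shows that the losses in Theorems \ref{th-two}--\ref{th-alg} cannot be avoided, apart from the values of the constants and the factor $\log m$.

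\begin{theorem}\label{th-lower}
The following statements hold for systems that satisfy the joint SSSI constraint.
\begin{itemize}
\item[\rm i)] When $p$ is part of the input, deciding whether $\Q_1$ is feasible is NP-complete, even if all $k_i=1$. Hence $\Q_2$ is NP-hard.
\item[\rm ii)] For every integer $s\ge1$ there is an instance with three modes in which $\LP$ is feasible, $\Q_1$ is infeasible, and every controlling selection with $c(S)<(1+\frac1{2s})\cLP$ exceeds some bound $k_i$ by $s$.
\item[\rm iii)] There is a constant $\alpha>0$ with the following property. For every fixed $\eps\in(0,1]$, unless ${\rm P}={\rm NP}$, no polynomial-time algorithm finds, for all feasible instances of $\Q_1$, a controlling selection that costs at most $1+\eps$ times the optimum of $\Q_1$ and exceeds every bound by at most $\alpha/\eps$.
\end{itemize}
\end{theorem}

All three parts use one construction. An \emph{edge cover} of a graph is a set of edges that meets every vertex.

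\begin{lemma}\label{lem-real}
Let $G$ be a bipartite multigraph without isolated vertices whose edges have colours in $[p-1]$. One can construct in polynomial time a system with $p$ modes that satisfies the joint SSSI constraint and has the following properties. For $i<p$, the set $U_i$ consists of the edges of colour $i$, and $U_p=\{u_0\}$. A selection $S$ is controlling if and only if $u_0\in S$ and $S\setminus\{u_0\}$ is an edge cover of $G$.
\end{lemma}

\begin{proofof}{Proof}
Let $P,Q$ be the sides of $G$. Take a state $x_v$ for each vertex $v$, and two further states $x'$ and $x''$. Mode $p$ has a self-loop at $x_v$ for each $v\in P$, an edge from $x'$ to $x''$, and an edge from $x'$ to $x_w$ for each $w\in Q$. Its input $u_0$ acts on $x'$ only. For $i<p$ let $A_i=0$, and let the input $vw$ act on $x_v$ and $x_w$.

The source-SCCs are $\{x'\}$ and the sets $\{x_v\}$ with $v\in P$. Each input acts on exactly one of them. Condition i) of Lemma \ref{lem-sc} says that $u_0\in S$ and that $S$ covers $P$. In condition ii), row $x''$ can only be matched to column $x'$ of $A_p$. So each row $x_w$ with $w\in Q$ needs a selected edge at $w$. Conversely, if $u_0\in S$ and $S$ covers $Q$, match each such $x_w$ to a selected edge at $w$, match $x''$ to column $x'$ and $x'$ to $u_0$, and match the remaining rows by their self-loops.
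\end{proofof}

Whenever we use this construction, every edge of $G$ has cost $1$, the input $u_0$ has cost $0$, and $k_p=1$.

\begin{proofof}{Proof of Theorem \ref{th-lower}}
i) Membership in NP follows from Lemma \ref{lem-sc}. An instance of three-dimensional matching is a set of triples $T\subseteq P\times Q\times[\nu]$ with $|P|=|Q|=\nu$. Deciding whether $T$ contains $\nu$ pairwise disjoint triples is NP-complete \cite{GJ}, and we may assume that every element occurs in a triple. Turn each triple $(v,w,i)$ into an edge $vw$ of colour $i$, and put $k_i=1$. An edge cover with at most one edge of each colour has at most $\nu$ edges, so it is a perfect matching. Such covers correspond exactly to sets of $\nu$ disjoint triples. Lemma \ref{lem-real} completes the reduction.

ii) Let $G$ be a cycle with $4s$ edges, coloured alternately $1$ and $2$, and let $k_1=k_2=s$. Its two perfect matchings give integral solutions of (\ref{c1})--(\ref{c5}). Their average also satisfies (\ref{c6}) and has cost $2s$. By (\ref{c4}) no solution is cheaper, so $\cLP=2s$. An edge cover with fewer than $2s+1$ edges is a perfect matching, and thus consists of $2s$ edges of one colour. This proves both claims.

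Part iii) is proved in the Appendix.
\end{proofof}

\section{Illustrative examples}\label{sec-ex}

\begin{example}\rm
Take the system of Theorem \ref{th-lower} ii), with the edges $e_1,\dots,e_{4s}$ in cyclic order. Every selection of minimum total cardinality, and every selection of minimum cost, puts $2s$ inputs into a single mode and therefore needs $2s$ channels. Here $\kappa_{\rm LP}=s$, so Corollary \ref{cor-dim} promises that $s+2$ channels are enough. Indeed,
\[
\{u_0\}\cup\{e_1,e_3,\dots,e_{2s+1}\}\cup\{e_{2s+2},e_{2s+4},\dots,e_{4s}\}
\]
is controlling, and $\kappa^\star=s+1$. This selection follows one perfect matching on half of the cycle and the other on the rest, which is the reversal of direction used in Proposition \ref{prop-round}. One additional input almost halves the number of channels.
\end{example}

\begin{example}\rm
Some restriction on the input structure is needed. Take one mode with $2s$ groups of three states, and let $A_1$ be diagonal with $*$ on the diagonal. For each pair of states in the same group, provide an input that acts on this pair. Each input now acts on two source-SCCs. The point $t_u=1/2$ shows that $\LP$ is feasible with $k_1=3s$. A controlling selection needs two inputs per group, so it exceeds $k_1$ by at least $s$.
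\end{example}

\begin{example}\rm
It is also essential that the bounded sets $U_i$ be disjoint. Apply Lemma \ref{lem-real} to $s$ disjoint cycles with $4s$ edges each, where every cycle is coloured alternately with its own two colours. Bound each of these colours by $s$, and impose in addition the total bound $|S|\le2s^2+1$. The LP is feasible with $t_e=1/2$. If a controlling selection is a perfect matching on some cycle, it exceeds a mode bound by $s$. Otherwise it exceeds the total bound by at least $s$. So a total bound and mode-wise bounds cannot all be met within an additive constant. Theorem \ref{th-eps} with unit costs gives the substitute: a factor $1+\eps$ on the total and $80/\eps$ extra inputs per mode.
\end{example}

\section{Conclusions}\label{sec-con}

We have studied input selection for switched structured systems with a cardinality bound in every mode. Under the joint SSSI constraint the problem is NP-hard, yet its LP relaxation is never wrong by more than two inputs per mode. A cost within a factor $1+\eps$ of the LP optimum requires $\Theta(1/\eps)$ extra inputs per mode in the worst case as $\eps\to0$, and a deterministic polynomial-time algorithm matches this up to a factor $O(\log m)$.

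Two questions remain. The first is whether one extra input per mode always suffices. The corresponding improvement of Corollary \ref{cor-fair} would settle the conjecture of \cite{Aharoni}. The second is whether a constant excess can be attained in polynomial time when the number of modes is unbounded.

\section*{Appendix: Proof of Theorem \ref{th-lower} iii)}

We use the following result of Petrank \cite{Petrank}. There are constants $b\ge1$ and $\rho>0$ such that, for instances of three-dimensional matching with $|T|\le b\nu$, it is NP-hard to distinguish those with $\nu$ disjoint triples from those with at most $(1-\rho)\nu$ disjoint triples. Put
\[
\alpha=\frac{\rho}{3(1+b)},\qquad s=\lfloor\alpha/\eps\rfloor,
\]
and suppose that an algorithm as in iii) exists. Its output exceeds every bound by at most $s$. If $s=0$, running it for its polynomial time bound and checking the output decides the feasibility of $\Q_1$, so ${\rm P}={\rm NP}$ by part i). Assume that $s\ge1$.

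For each triple $(v,w,i)\in T$, join $v$ to $w$ by a path with $2s+1$ edges and new internal vertices. Give the $s+1$ edges in odd positions the colour $i$, and the other edges the colour $\nu+1$. The resulting graph is bipartite, and each side has
\[
\nu'=\nu+s|T|\le(1+b)s\nu
\]
vertices. Put $k_i=s+1$ for $i\in[\nu]$ and $k_{\nu+1}=s|T|$, and apply Lemma \ref{lem-real}.

Suppose that $T$ contains $\nu$ disjoint triples. Take the edges in odd positions on their paths, and the edges in even positions on all other paths. This is a perfect matching that respects the bounds, so $\Q_1$ is feasible with optimum $\nu'$. The algorithm then returns an edge cover $S'$ with $|S'|\le(1+\eps)\nu'$ and at most $2s+1$ edges of each colour $i\in[\nu]$.

The graph formed by $S'$ has at least $2\nu'-|S'|$ components, each containing an edge. One edge from each component gives a matching $M$ that leaves at most $2\eps\nu'$ vertices uncovered. Call a path \emph{full} if $M$ contains all its edges in odd positions. If $M$ contains the first edge of a path and covers all its internal vertices, the path is full. So every $v\in P$ is uncovered, or starts a path with an uncovered internal vertex, or starts a full path. The number of full paths is therefore at least
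\[
\nu-2\eps\nu'\ge\big(1-2\alpha(1+b)\big)\nu>(1-\rho)\nu .
\]
Full paths have distinct ends in $P$ and in $Q$, because $M$ is a matching. They have distinct colours, because two of the same colour would contribute $2s+2$ edges of that colour. Their triples are thus pairwise disjoint.

Consequently, whenever $\nu$ disjoint triples exist, the algorithm yields more than $(1-\rho)\nu$ of them in polynomial time. This distinguishes the two cases of Petrank's theorem, so ${\rm P}={\rm NP}$. \hfill$\square$

\end{document}
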